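\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{\top}
\newcommand{\RR}{\mathbb R}

\title{The Communication Cost of Distributed Bayesian Inference in Logistic and Poisson Regression with Rare Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divide-and-conquer algorithms reconstruct a posterior distribution from short messages sent by subsets of the data. In normal linear regression with $p$ coefficients, about $p^2$ numbers per subset suffice. We determine the required message length in logistic and Poisson regression, in the worst case over designs, offsets, and partitions. The prior is Gaussian, $B\ge1$ bounds the prior standard deviations of the linear predictors, the data follow the Bayesian model, and the expected total variation error is a small constant. Up to logarithmic factors, the cost is $p^3e^{B^2}$ bits if $B^2\le2\log p$, and $p^2\exp\{B^2/2+B\sqrt{2\log p}\}$ bits if $2\log p\le B^2=O(\log p)$. It is $\exp\{(1/2+o(1))B^2\}$ if $\log p\ll B^2\le p^{1/6}$. These formulas assume that the logarithm of the sample size and the bound on the offsets lie between $3(B^2+\log p)$ and a fixed power of that quantity, which allows rare events. The upper bound is attained by a one-round algorithm that needs no normal approximation and no condition on the number or sizes of the subsets. The lower bound applies to every algorithm that outputs an approximate posterior distribution.
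\end{abstract}

\section{Introduction}

Divide-and-conquer (D\&C) algorithms for generalized linear models (GLMs) process subsets of the data in parallel and combine the results once. Shyamalkumar and Srivastava \cite{SS} combine subset posterior draws by matching their locations and scatters. They prove asymptotic accuracy for a fixed dimension $p$ and a bounded number of subsets, assuming that all the posteriors lie in one location-scatter family. Their first example, normal linear regression, satisfies this assumption. For their second, logistic regression, they rely on the subsets being large enough for a normal approximation. We ask how much a subset has to send when no such approximation is available.

The question matters because massive data sets often record rare events. A subset may hold millions of observations and fewer events than coefficients. Its covariates may also differ from those of the other subsets, since the partition is often fixed by where the data were collected. A general-purpose algorithm has to work in these situations.

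Three lines of work are closest. The first combines subset posteriors or estimators \cite{Scott,LSD,SLD,ReBoot}, with guarantees that rest on large and statistically similar subsets. Related work allows further rounds of communication \cite{JLY} or bounds the estimation error under bit constraints \cite{BO}. The second sends a polynomial approximation of the log likelihood \cite{PASS,MCJ}. Degree $M$ costs $\binom{p+M}{M}$ numbers, and the degree must grow with the accuracy required. The third sends a coreset, which is a weighted subsample \cite{HCB}. Campbell \cite{Campbell} shows, under regularity conditions, that importance-weighted coresets need a constant fraction of the data and that any coreset needs $p$ points. He also shows that, for a fixed model and under an alignment condition, optimized weights allow polylogarithmic size. For adversarial labels, the logistic loss has no small coreset with a relative error guarantee \cite{MSSW}.

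We find the worst-case cost of recovering the posterior in total variation, for well-specified logistic and Poisson models with a Gaussian prior and with the error averaged over the prior predictive distribution. Let $B$ bound the prior standard deviations of the linear predictors. If $B^2=\gamma\log p$ for a fixed $\gamma>0$, then under the conditions of Corollary \ref{cor} the cost per subset is, up to logarithmic factors,
\[
p^{\,3+\gamma}\ \text{bits if }\gamma\le2,\qquad
p^{\,2+\gamma/2+\sqrt{2\gamma}}\ \text{bits if }\gamma\ge2 .
\]
For fixed $B\geq1$ the cost is $p^3$, so a mean vector and a covariance matrix fall short by a factor of $p$. To our knowledge, earlier work gives neither a bound polynomial in $p$ and $\log n$ that covers every such design and partition, nor a matching lower bound.

Our algorithm uses known sampling devices: Taylor control variates \cite{BDH,Quiroz}, leverage scores \cite{SpS}, case-control sampling with a corrected offset \cite{FH,WZW}, and its analogue for Poisson counts \cite{Baddeley}. The main new ingredient is an inequality for leverage scores whose weights move with the parameter (Lemma \ref{lem:lev}). Combined with Gaussian isoperimetry, it lets each subset choose its sampling probabilities without knowing anything about the others. The lower bound uses random designs in the spirit of Nazarov's random polytopes \cite{Nazarov}. Exponential dependence on the scale of the linear predictors also occurs in coresets for softmax attention \cite{LAK}.

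\section{Distributed Bayesian inference in GLMs}\label{sec:alg}

\subsection{First step: Sequential posteriors on the subsets}

Let $\theta\sim N(0,I_p)$. Given $\theta$, the responses $y_1,\dots,y_n$ are independent with likelihoods proportional to
\begin{equation}\label{eq:model}
\exp\{y_i\eta_i-\psi(\eta_i)\},\qquad \eta_i=\alpha_i+x_i^\T\theta,\qquad \|x_i\|\le B,\quad|\alpha_i|\le A,
\end{equation}
where $B\ge1$. In logistic regression $\psi(\eta)=\log(1+e^\eta)$, and in Poisson regression $\psi(\eta)=e^\eta$. Any Gaussian prior takes this form after an affine change of variables. Then $A$ and $B$ bound the prior means and standard deviations of the linear predictors. An \emph{event} is a nonzero response, and its probability is $f(\eta)=1-e^{-\psi(\eta)}$. In both models $\log\psi''$ and $\log f$ are $1$-Lipschitz, and
\begin{equation}\label{eq:basic}
\psi''(\eta)\le\psi'(\eta)\le e^\eta,\qquad \tfrac12\min(1,e^\eta)\le f(\eta)\le\min(1,e^\eta).
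\end{equation}

The observations are partitioned into $k$ subsets, some of which may be empty. We discard observations with $x_i=0$ and fix an order within each subset. Let $\Pi_i$ be the posterior given the observations that precede $i$ in its own subset. Let $m_i$ and $v_i$ be the mean and variance of $\eta_i$ under $\Pi_i$. For a target error $\epsilon\in(0,1)$, put
\[
\lambda=A+B^2+\log(2np/\epsilon).
\]
We call observation $i$ \emph{settled} if $v_i\le(4\lambda)^{-2}$ and \emph{unsettled} otherwise.

\subsection{Second step: Subsampling the likelihood}

For $L>0$ define
\begin{equation}\label{eq:K}
K(B,L)=e^{B^2/2+Bu_*},\qquad
u_*=\begin{cases}B/2+L/B,&B^2\le2L,\\ \sqrt{2L},&B^2\ge2L.\end{cases}
\end{equation}
Direct calculation gives
\begin{equation}\label{eq:Kfacts}
e^{L+B^2/2}\le K(B,L)\le e^{L+B^2},\qquad
\max_{0\le u\le u_*}\{B(u-u_*)-u^2/2\}=-L .
\end{equation}
The algorithm uses $K=K(B,L)$ with $L=\log(C_0p\lambda^6/\epsilon^2)$, where $C_0$ is a large absolute constant. It replaces each term $\psi(\eta_i)$ by a random term $\widetilde\psi_i(\eta_i)$. The auxiliary variables $\xi_i$ below are independent given the data.

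\emph{Settled observations.} Put $\hat w_i=\psi''(m_i)$ and $\hat g_i=\hat w_ix_i^\T(I+\sum_l\hat w_lx_lx_l^\T)^{-1}x_i$, where the sum runs over the settled observations of the same subset. Set
\begin{equation}\label{eq:settled}
\begin{gathered}
\pi_i=\min\{1,\ n^{-1}+K(\hat w_iv_i+\hat g_i)\},\qquad \xi_i\sim\text{Bernoulli}(\pi_i),\\
\widetilde\psi_i(\eta)=\frac{\xi_i}{\pi_i}\psi(\eta)+\Big(1-\frac{\xi_i}{\pi_i}\Big)\psi'(m_i)\eta .
\end{gathered}
\end{equation}

\emph{Unsettled observations.} Let $\bar f_i=\int f(\eta_i)\,d\Pi_i$ be the predictive probability of an event. In logistic regression we arrange that $\bar f_i\le1/2$ by recoding $(y_i,x_i,\alpha_i)$ as $(1-y_i,-x_i,-\alpha_i)$ if necessary. This leaves the likelihood unchanged. Put $\pi_i=\min(1,n^{-1}+K\bar f_i)$. If $\pi_i=1$, set $\widetilde\psi_i=\psi$. Otherwise set
\begin{equation}\label{eq:unsettled}
\widetilde\psi_i(\eta)=N_i\log(1+e^\eta/\pi_i),\qquad
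N_i=\begin{cases}\max(y_i,\xi_i),\ \ \xi_i\sim\text{Bernoulli}(\pi_i)&\text{(logistic)},\\
y_i+\xi_i,\ \ \xi_i\sim\text{Poisson}(\pi_i)&\text{(Poisson)}.\end{cases}
\end{equation}
This keeps every event and a sample of the non-events, and uses the likelihood of $y_i$ conditional on $N_i$.

\subsection{Third step: Combination of the messages}

The surrogate for the negative log posterior is the strongly convex function
\[
\widetilde V(\theta)=\|\theta\|^2/2+\sum_i\{\widetilde\psi_i(\eta_i)-y_i\eta_i\}.
\]
The linear terms from one subset add up to a single vector in $\RR^p$. Each nonlinear term has the form $c\,\psi^\circ(a+x^\T\theta)$, where $c\ge0$ and $\psi^\circ$ is the logistic or the Poisson cumulant function.

\begin{center}\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1.} \textbf{Input:} the $k$ subsets and $(n,p,A,B,\epsilon)$.
\begin{enumerate}
\item Each subset forms its terms $\widetilde\psi_i$ using \eqref{eq:settled} and \eqref{eq:unsettled}.
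\item It sends its linear coefficient vector and, for every nonlinear term, $(c,a,x)$ and the type of $\psi^\circ$. All numbers are rounded toward zero with precision $e^{-C_1\lambda}$, for a large absolute constant $C_1$.
\item The combiner adds the terms received to $\|\theta\|^2/2$ and obtains $\overline V$.
\end{enumerate}
\textbf{Return:} the combined posterior $\overline\Pi\propto e^{-\overline V}$.
\end{minipage}}\end{center}

\section{Illustrative examples}

\subsection{Normal linear regression}

With a known error variance, the posterior depends on a subset only through $\sum_ix_ix_i^\T$ and $\sum_i(y_i-\alpha_i)x_i$. These $p(p+3)/2$ numbers suffice for every design, every partition, and every $B$.

\subsection{Logistic regression with rare events}

The following informal calculation explains \eqref{eq:K}; the proofs do not rely on it. Take $n$ covariates of length $B$ in random directions, with a common offset $-Bz$. The odds of an event are distributed as $W=e^{B(\zeta-z)}$, where $\zeta\sim N(0,1)$. Most linear predictors keep their prior uncertainty as long as there are fewer events than coefficients, that is, $nEW\lesssim p$. The individual covariates of the non-events leave a visible mark on the posterior as long as $nE\min(1,W)^2\gtrsim1$. The largest $n$ for which some $z$ meets both conditions is about $pK(B,\log p)$, and each covariate takes about $p$ bits to describe.

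The second moment is dominated by $\zeta\approx2B$ if $z\ge2B$, and by $\zeta\approx z$ otherwise. This gives the two branches of $K$. The same change marks the failure of the central limit theorem for sums of random exponentials \cite{BBM}.

\section{Theoretical Properties}

We work under two assumptions.
\begin{enumerate}
\item The parameter and the responses are generated from the prior and from model \eqref{eq:model}.
\item The covariates, offsets, and partition are chosen independently of $\theta$ and before the responses are generated. Subject to the bounds in \eqref{eq:model}, they are arbitrary.
\end{enumerate}
A \emph{one-round protocol} maps the data of each subset to a binary string, and maps the $k$ strings to a probability measure $Q$. It may use private and shared randomness. The combiner knows the model and $(n,k,p,A,B,\epsilon)$, but not the covariates or offsets. Let $\Pi$ be the full-data posterior. The protocol is \emph{$\epsilon$-accurate} if $E\TV(Q,\Pi)\le\epsilon$ for all covariates, offsets, and partitions. Its \emph{cost} is the largest expected message length over the subsets and over all these choices. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. All results hold for both logistic and Poisson regression.

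\begin{theorem}\label{thm:upper}
Under Assumptions 1 and 2, for all $n,k,p$, $A\ge0$, $B\ge1$, and $\epsilon\in(0,1)$, Algorithm 1 is $\epsilon$-accurate. With $L=\log(C_0p\lambda^6/\epsilon^2)$, its cost is at most
\[
C\lambda^5p^2K(B,L)\ \le\ C\lambda^{11}p^3e^{B^2}/\epsilon^2 .
\]
\end{theorem}

The bound does not involve $k$, and it involves $n$ only through $\log n$. The next theorem gives a matching lower bound even if the message is computed from the full data. It therefore also bounds the total communication of any interactive protocol.

\begin{theorem}\label{thm:lower}
There are absolute constants $\epsilon_0,c,p_0>0$ with the following property. Let $p\ge p_0$ and $1\le B\le p^{1/12}$, and put $\ell=B^2+\log p$. There exist $n\le e^{3\ell}$ and $\alpha\in[-2\ell,0]$ such that the following holds under Assumption 1 when $\alpha_i=\alpha$ and the $x_i$ are independent and uniform on the sphere of radius $B$. If a string $M$ is computed from the data, possibly with randomization, and determines a measure $Q_M$ with $E\TV(Q_M,\Pi)\le\epsilon_0$, then its length satisfies
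\[
E|M|\ge c\,\ell^{-5}p^2K\{B,\log(p/\ell^5)\}.
\]
The map $M\mapsto Q_M$ may depend on shared randomness.
\end{theorem}

\begin{corollary}\label{cor}
Fix $\epsilon\in(0,\epsilon_0]$ and let $p\to\infty$, with $k$ arbitrary. Suppose that $1\le B\le p^{1/12}$, $\log n\ge3\ell$, $A\ge2\ell$, and $A+\log n\le\ell^{O(1)}$. Under Assumptions 1 and 2, let $\mathcal C$ be the infimum of the costs of $\epsilon$-accurate one-round protocols.
\begin{enumerate}
\item[(a)] If $B^2=O(\log p)$, then, up to factors $(\log p)^{O(1)}$,
\[
\mathcal C=\begin{cases}p^3e^{B^2},&B^2\le2\log p,\\
p^2\exp\{B^2/2+B\sqrt{2\log p}\},&B^2\ge2\log p.\end{cases}
\]
\item[(b)] If $B^2/\log p\to\infty$, then $\mathcal C=\exp\{(1/2+o(1))B^2\}$.
\end{enumerate}
In particular, $\mathcal C$ is polynomial in $p$ if and only if $B^2=O(\log p)$.
\end{corollary}

\begin{proof}
For the lower bound, put the data of Theorem \ref{thm:lower} in one subset and set all other covariates to zero. The other messages then act as shared randomness. In case (a), the second arguments of $K$ in both theorems equal $\log p+O(\log\log p)$, and $\partial_L\log K=\max(1,B/\sqrt{2L})$ is bounded. In case (b), both arguments are $O(\log p)=o(B^2)$.
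\end{proof}

\section{Discussion}

In the range of Corollary \ref{cor}, distributing the data adds essentially nothing to the worst-case cost. The message length needed to describe the posterior of one subset is enough to combine any number of dissimilar subsets in one round.

The results have several limits. The error is averaged over the prior predictive distribution. Markov's inequality gives a frequentist error of at most $\sqrt\epsilon$ outside a set of parameters of prior probability $\sqrt\epsilon$, but we prove no guarantee for every parameter or under misspecification. We count communication only, and treat the log-concave integrals $m_i,v_i,\bar f_i$ as exact. We do not show that the dependence on $\epsilon$ is sharp. Finally, the lower bound concerns the longest message and the recovery of the whole distribution, and its designs have fewer events than coefficients. Balanced data, or tasks such as producing a single draw, may cost less.

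\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\textbf{\Large Supplementary Material}\end{center}

Let $V$ be the negative log density of $\Pi$, and define
\[
w_i=\psi''(\eta_i),\qquad H(\theta)=\nabla^2V(\theta)=I+\sum_iw_ix_ix_i^\T,\qquad
g_i(\theta)=w_ix_i^\T H(\theta)^{-1}x_i .
\]
The leverage scores $g_i$ satisfy $\sum_ig_i\le p$. Neither $H$ nor $g_i$ depends on the responses. We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\zeta$ for a standard normal variable.

We use four published facts. In the first three, $\mu\propto e^{-\Psi}$ is a probability measure on $\RR^p$ with $\Psi$ twice continuously differentiable and $\nabla^2\Psi\succeq I$.
\begin{enumerate}
\item[(F1)] For locally Lipschitz $F\in L^2(\mu)$, $\var_\mu F\le\int\nabla F^\T(\nabla^2\Psi)^{-1}\nabla F\,d\mu$ \cite{BL}.
\item[(F2)] If $\mu(D)=\bar\Phi(z)$, then the $u$-neighborhood of $D$ has measure at least $\bar\Phi(z-u)$. Consequently, a $B$-Lipschitz function has the law of $h(\zeta)$ for some nondecreasing $B$-Lipschitz $h$ \cite{BakryLedoux}.
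\item[(F3)] A linear function with variance $v>0$ under $\mu$ has density at most $v^{-1/2}$. It differs from its mean by more than $t\sqrt v$ with probability at most $e^{1-t}$ \cite[Section 5]{LV}.
\item[(F4)] A polynomial $P(\zeta)$ of degree at most $q$ satisfies $\|P\|_4\le3^{q/2}\|P\|_2$ \cite{Nelson}.
\end{enumerate}

\section{Proof of Theorem \ref{thm:upper}}

Given the data and the auxiliary variables, $\theta$ has law $\Pi$. Rounding toward zero preserves $\|x\|\le B$ and $c\ge0$, so Lemma \ref{lem:tv} applies to $V$ and $\overline V$. It gives
\begin{equation}\label{eq:start}
E\TV^2(\Pi,\overline\Pi)\le33B^2P\{\nabla^2\overline V(\theta)\not\succeq H(\theta)/2\}
+2E\|H^{-1/2}\nabla(\overline V-V)(\theta)\|^2 ,
\end{equation}
where $P$ and $E$ refer to the joint law of all variables, including $\theta$. Put $e_i=H^{-1/2}x_i$, so that $w_i\|e_i\|^2=g_i$ and $\|e_i\|\le B$. Observations with $\pi_i=1$ have no sampling error. Let $\mathcal S$ and $\mathcal U$ be the settled and unsettled observations with $\pi_i<1$.

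\emph{Settled observations.} Let $Z_*=\max_i|\eta_i-m_i|/\sqrt{v_i}$ and $\delta_*=Z_*/(4\lambda)$. Then $|\eta_i-m_i|\le\delta_*$ for every settled $i$. By (F3), $P(Z_*>t)\le ne^{1-t}$, and hence
\[
E\{(1+Z_*^2)e^{2\delta_*}\}\le C\lambda^2 .
\]
Put $r_i=\psi'(\eta_i)-\psi'(m_i)$. Since $\log\psi''$ is $1$-Lipschitz, every settled $i$ satisfies
\[
r_i^2\le w_i\hat w_iv_iZ_*^2e^{\delta_*},\qquad g_i\le e^{2\delta_*}\hat g_i .
\]
The normalized errors in the gradient and the Hessian are
\[
\Gamma_1=\sum_{\mathcal S}(\xi_i/\pi_i-1)r_ie_i,\qquad
R_1=\sum_{\mathcal S}(\xi_i/\pi_i-1)w_ie_ie_i^\T .
\]
Given $\theta$ and all responses, the summands are independent and centered. Using \eqref{eq:settled}, $\sum_ig_i\le p$, and $K\ge e^L$, we get
\begin{equation}\label{eq:err1}
E\|\Gamma_1\|^2+E\|R_1\|_F^2\le E\sum_{\mathcal S}g_i\,\frac{r_i^2/w_i+g_i}{\pi_i}\le Cp\lambda^2e^{-L}.
\end{equation}

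\emph{Unsettled observations.} For $i\in\mathcal U$ put $t_i=e^{\eta_i}/(\pi_i+e^{\eta_i})$. Then $\widetilde\psi_i'=N_it_i$ and $\widetilde\psi_i''=N_it_i(1-t_i)$. Condition on $\theta$ and reveal the responses and the $N_i$ in order, one subset after another. Membership in $\mathcal U$, the recoding, and $\pi_i$ for $i\in\mathcal U$ are all predictable.

Conditionally on the past, $N_i$ is Bernoulli with mean $(\pi_i+e^{\eta_i})/(1+e^{\eta_i})$ in the logistic model, and Poisson with mean $\pi_i+e^{\eta_i}$ in the Poisson model. In both cases $d_i=N_it_i-\psi'(\eta_i)$ has conditional mean zero and conditional variance at most $t_iw_i$. By \eqref{eq:basic},
\[
\widetilde\psi_i''-w_i\ge(1-t_i)d_i-t_iw_i .
\]
The normalized gradient error is therefore $\Gamma_2=\sum_{\mathcal U}d_ie_i$. The normalized Hessian error is bounded below by $R_2-R_3$, where
\[
R_2=\sum_{\mathcal U}(1-t_i)d_ie_ie_i^\T,\qquad R_3=\sum_{\mathcal U}t_iw_ie_ie_i^\T .
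\]
By \eqref{eq:basic}, $t_i\le\min\{1,2f(\eta_i)/\pi_i\}\le4\min\{1,f(\eta_i)/(2K\bar f_i)\}$. Orthogonality of martingale differences and Lemma \ref{lem:iso} give
\begin{equation}\label{eq:err2}
E\|\Gamma_2\|^2+E\|R_2\|_F^2+E\tr R_3\le3B^2E\sum_{\mathcal U}g_it_i\le CB^2p(L+B^2)^4e^{-L}.
\end{equation}

\emph{Rounding.} The coefficients $1/\pi_i$ are at most $n$, and the transmitted offsets are at most $A+\log n$ in absolute value. The variables $N_i$, $\|\theta\|$, and $e^{|\eta_i|}$ have moments of any fixed order bounded by $e^{C\lambda}$. By the mean value theorem, rounding with precision $\tau\le1/p$ changes the gradient and the Hessian at $\theta$ by at most $\tau e^{C\lambda}$ in $L^2(P)$. Since $H\succeq I$, the same holds after normalization. For $\tau=e^{-C_1\lambda}$ with $C_1$ large, rounding contributes at most $\epsilon^2/2$ to the bound below.

\emph{Accuracy.} If $\nabla^2\overline V\not\succeq H/2$, then one of $R_1,R_2,R_3$, or the normalized rounding error, has operator norm above $1/8$. Markov's inequality and \eqref{eq:start}--\eqref{eq:err2} yield
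\[
E\TV^2(\Pi,\overline\Pi)\le Cp\lambda^2(L+\lambda)^4e^{-L}+\epsilon^2/2 .
\]
Because $L\le\log C_0+8\lambda$, this is at most $\epsilon^2$ when $C_0$ is large.

\emph{Cost.} A settled observation produces a nonlinear term with probability $\pi_i$. An unsettled one does so with conditional probability at most $\pi_i+\bar f_i$. Within a subset $\sum_i\hat g_i\le p$, so Lemma \ref{lem:info} bounds the expected number of nonlinear terms by $C\lambda^4pK$. Each term takes $p+2$ numbers and one bit. Each number, including the entries of the linear coefficient vector, has expected absolute value at most $e^{C\lambda}$. For $\psi'(m_i)$ this follows from \eqref{eq:basic} and Jensen's inequality. For any fixed $C'$, a self-delimiting code uses $O(\lambda+|a|e^{-C'\lambda})$ bits for a rounded number $a$. The expected message length is therefore at most $C\lambda^5p^2K$. The last inequality of the theorem follows from \eqref{eq:Kfacts}. \qed

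\section{Proof of Theorem \ref{thm:lower}}

Let $\delta\in(0,1)$ be a small absolute constant, to be chosen in Step 5. Until then, constants do not depend on $\delta$. All $o(1)$ terms refer to $p\to\infty$ with $\delta$ fixed and are uniform in $B$. For large $p$ we have $\ell\le2p^{1/6}$.

\emph{Step 1: The instance.} In this proof $L=\log(p/\ell^5)$, which tends to infinity. Take $K$ and $u_*$ from \eqref{eq:K}, and set
\[
z=B+u_*,\qquad\alpha=-Bz,\qquad F(t)=f(\alpha+Bt),\qquad n=\lceil\delta^2/EF(\zeta)^2\rceil .
\]
We claim that
\begin{equation}\label{eq:mom}
EF(\zeta)\le1/K,\qquad \frac{c}{Be^LK}\le EF(\zeta)^2\le\frac1{e^LK}.
\end{equation}
Apply \eqref{eq:basic} with $W=e^{B(\zeta-z)}$. The first bound follows from $EW=1/K$. If $z\ge2B$, then $EW^2=1/(e^LK)$, and at least half of this expectation comes from $\{\zeta\le z\}$. If $z\le2B$, then
\[
\bar\Phi(z)\le E\min(1,W)^2\le EW^{z/B}=e^{-z^2/2}=1/(e^LK),
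\]
and $\bar\Phi(z)\ge ce^{-z^2/2}/B$. This proves \eqref{eq:mom}.

It follows that $\delta^2e^LK\le n\le e^{3\ell}$ and $|\alpha|\le2\ell$. The expected number of events is $nEF(\zeta)\le n/K\le CBe^L$, which is both $o(n)$ and $o(p/\ell^4)$.

\emph{Step 2: The function $F$ has mass at high degrees.} Let $a_j$ be the coefficients of $F$ in the orthonormal Hermite basis, and define
\[
q=\lceil24\ell/\log p\rceil,\qquad \mathcal K(\rho)=\sum_{j\ge q}a_j^2\rho^j .
\]
Then $np^{-q/6}\le0.01$, and $|\mathcal K(\rho)|\le|\rho|^q\mathcal K(1)$ on $[-1,1]$. We claim that
\begin{equation}\label{eq:high}
\mathcal K(1)\ge c\,EF(\zeta)^2 .
\end{equation}
By (F4) and H\"older's inequality, $\sum_{j<q}a_j^2\le3^q\|F\|_{4/3}^2\le3^q\|F\|_1\|F\|_2$. By \eqref{eq:mom} and \eqref{eq:Kfacts}, $\|F\|_1/\|F\|_2\le C\sqrt B\,e^{-B^2/4}$. Since $3^q\le Ce^{B^2/8}$ for large $p$, this proves \eqref{eq:high} when $B$ exceeds an absolute constant $B_0$. If $1\le B\le B_0$, then $q$ is bounded, $z\to\infty$, and $e^{Bz}F(\zeta)-e^{B\zeta}\to0$ in $L^2$ uniformly. The squared Hermite coefficients of $e^{B\zeta}$ are $e^{B^2}B^{2j}/j!$, so \eqref{eq:high} holds in this case too.

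\emph{Step 3: Conditioning on the events.} Let $N$ be the number of events, and let $\mathsf P$ be the projection onto the span of their covariates. Let $U$ consist of the indices, covariates, and responses of the events, together with $\mathsf P\theta$ and $\|\theta\|$. With probability $1-o(1)$,
\begin{equation}\label{eq:typical}
N\le\min(n/2,\,p/\ell^4),\qquad\|\mathsf P\theta\|^2\le Cp/\ell^3,\qquad\big|\|\theta\|^2-p\big|\le\sqrt{p\ell}.
\end{equation}
The first and third bounds follow from Markov's and Chebyshev's inequalities. For the second, $\theta$ is independent of the design. Its squared projection onto the covariates in any fixed index set of size at most $p/\ell^4$ is thus chi-squared with at most $p/\ell^4$ degrees of freedom. A union bound over the at most $e^{Cp/\ell^3}$ such sets gives the claim.

Fix $U$ satisfying \eqref{eq:typical}. Let $X=(x_1,\dots,x_s)$, with $s=n-N$, be the relabeled covariates of the non-events. Let $d\ge p-N$ be the dimension of $\ker\mathsf P$. Write $\theta=\mathsf P\theta+rG/\|G\|$ with $G\in\ker\mathsf P$, where $r$ is determined by $U$ and the length of $G$ is an independent $\chi_d$ variable.

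Under the \emph{reference law}, $G$ is standard normal on $\ker\mathsf P$ and the $x_i$ are uniform on the sphere of radius $B$, all independently. The prior density and the likelihood of the events are determined by $U$. So is $\bar m=E_xf(\alpha+x^\T\theta)$, by rotation invariance. Hence the true law of $(G,X)$ given $U$ has density
\[
L_X(G)=\prod_{i=1}^s\{1-h(x_i,G)\},\qquad h(x,G)=\frac{f(\alpha+x^\T\theta)-\bar m}{1-\bar m},
\]
with respect to the reference law. Put $Z_X=E_GL_X$. Then $Z_X$ is the density of $X$ given $U$, and $\varrho_X=L_X/Z_X$ is the density of $G$ given $(U,X)$. In Steps 4 and 5, expectations refer to the reference law and $L^r$ norms are taken over $G$.

\emph{Step 4: Linearizing the posterior.} Let $x^\perp=(I-\mathsf P)x$ and $\hat x=x^\perp/\|x^\perp\|$. Standard Gaussian and spherical tail bounds, with \eqref{eq:typical} and $\log n\le3\ell$, show that outside an event of probability $n^{-2}$,
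\[
|x^\T\mathsf P\theta|\le CB/\ell,\qquad|\hat x^\T G|\le C\sqrt\ell,\qquad
\frac{r\|x^\perp\|}{B\|G\|}=1+O(\ell^{-2}).
\]
These bounds imply $|x^\T\theta-B\hat x^\T G|\le C\ell^{-1/2}$. Since $\log f$ is $1$-Lipschitz and $f\le1$,
\begin{equation}\label{eq:close}
E\{f(\alpha+x^\T\theta)-F(\hat x^\T G)\}^2=o(1/n).
\end{equation}
In particular $\bar m=o(1)$ and $|h|\le1$. For every $G$ we have $E_xh=0$. The quantity $\sigma^2=E_xh^2$ does not depend on $G$, and it satisfies $s\sigma^2\le3\delta^2$.

Define
\[
T_X(G)=\sum_{i=1}^s\{F(\hat x_i^\T G)-E_xF(\hat x^\T G)\},
\]
and note that $E_GT_X=0$. Independence of the $x_i$ and \eqref{eq:close} give
\begin{align*}
E\Big\|L_X-1+\sum_ih(x_i,\cdot)\Big\|_2^2&=(1+\sigma^2)^s-1-s\sigma^2\le C\delta^4,\\
E\Big\|\sum_ih(x_i,\cdot)-T_X\Big\|_2^2&=o(1),\qquad\quad
E\|L_X\|_4^4\le(1+11\sigma^2)^s\le C .
\end{align*}
Call $X$ \emph{good} if
\[
\|L_X-1+T_X\|_2\le C\delta^2,\qquad\|L_X\|_4\le C,\qquad\max_{i\ne l}|\hat x_i^\T\hat x_l|\le p^{-1/3}/4 .
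\]
For a suitable $C$, a design is good with probability at least $0.9$. This follows from Markov's inequality and the bound $P(|\hat x^\T v|\ge t)\le2e^{-dt^2/2}$ for unit vectors $v$. Every good $X$ satisfies
\begin{equation}\label{eq:good}
|Z_X-1|\le C\delta^2,\qquad\|\varrho_X-1+T_X\|_2\le C\delta^2,\qquad\|\varrho_X\|_4\le C .
\end{equation}

\emph{Step 5: Different designs have different posteriors.} Say that $X$ is \emph{near} $X'$ if $\max_l|\hat x_i^\T\hat x_l'|\ge0.1$ for at least $s/10$ indices $i$. For fixed $X'$,
\begin{equation}\label{eq:near}
P(X\text{ is near }X')\le2^s(2ne^{-d/200})^{s/10}\le e^{-c_2pn},
\end{equation}
where $c_2>0$ is an absolute constant.

Suppose that $X$ and $X'$ are good and that $X$ is not near $X'$. The centering terms cancel in $T_X-T_{X'}$. Keeping only the Hermite degrees at least $q$ gives
\[
\|T_X-T_{X'}\|_2^2\ge\sum_{i,l}\mathcal K(\hat x_i^\T\hat x_l)+\sum_{i,l}\mathcal K(\hat x_i'^\T\hat x_l')-2\sum_{i,l}\mathcal K(\hat x_i^\T\hat x_l').
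\]
Each of the first two sums is at least $0.99s\mathcal K(1)$. For the third, any $\lfloor4p^{1/3}\rfloor$ of the $\hat x_l'$ have a Gram matrix of norm at most $2$. For a unit vector $v$, the $\lfloor4p^{1/3}\rfloor$ largest values of $(v^\T\hat x_l')^2$ therefore sum to at most $2$, and all remaining values are at most $p^{-1/3}$. Hence
\[
\sum_l|v^\T\hat x_l'|^q\le2\max_l|v^\T\hat x_l'|+0.01 .
\]
Taking $v=\hat x_i$ and summing over $i$ bounds the third sum by $0.41s\mathcal K(1)$. By \eqref{eq:high},
\[
\|T_X-T_{X'}\|_2^2\ge s\mathcal K(1)\ge c\delta^2 .
\]
Now fix $\delta$ so small that \eqref{eq:good} gives $\|\varrho_X-\varrho_{X'}\|_2\ge c\delta$ and $0.9\le Z_X\le1.1$. H\"older's inequality $\|g\|_2^3\le\|g\|_1\|g\|_4^2$ then shows that $\TV(\varrho_X,\varrho_{X'})\ge2\epsilon_1$ for an absolute constant $\epsilon_1>0$.

\emph{Step 6: Counting messages.} Fix the shared randomness. For a string $M$, let $Q_{M,U}$ be the law of $G$ obtained by conditioning $Q_M$ on $(\mathsf P\theta,\|\theta\|)$. It depends only on $M$ and $U$. For any two measures, the expected total variation distance between their conditional laws given a statistic is at most twice the distance between the measures. Since $\theta$ has law $\Pi$ given the data and $M$,
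\begin{equation}\label{eq:cond}
E\TV(\varrho_X,Q_{M,U})\le2E\TV(\Pi,Q_M)
\end{equation}
under the true law.

Consider a fixed string $M$ and the good designs $X$ with $\TV(\varrho_X,Q_{M,U})<\epsilon_1$. By Step 5, all of them are near any one of them. By \eqref{eq:near}, their true conditional probability is at most $1.1e^{-c_2pn}$. There are at most $2^{c_2pn+1}$ strings of length at most $c_2pn$, and good designs have true conditional probability at least $0.81$. Thus, with probability at least $0.7$, no string of this length comes within $\epsilon_1$ of $\varrho_X$.

This holds for every value of the shared randomness. If $E|M|\le c_2pn/5$, then $P(|M|>c_2pn)\le0.2$, and the left side of \eqref{eq:cond} is at least $\epsilon_1/2$. With $\epsilon_0=\epsilon_1/5$, accuracy $\epsilon_0$ therefore requires
\[
E|M|\ge c_2pn/5\ge cp\,e^LK=c\,\ell^{-5}p^2K(B,L). \qquad\qed
\]

\section{Technical Lemmas}

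The first lemma turns errors in the gradient and the Hessian into a total variation bound.

\begin{lemma}\label{lem:tv}
Let $\Pi\propto e^{-V}$ and $\overline\Pi\propto e^{-\overline V}$, where $H=\nabla^2V\succeq I$ and $\overline H=\nabla^2\overline V\succeq I$. Suppose that $\log u^\T H(\theta)u$ and $\log u^\T\overline H(\theta)u$ are $B$-Lipschitz in $\theta$ for every $u\ne0$, with $B\ge1$. Then
\[
\TV^2(\Pi,\overline\Pi)\le33B^2\,\Pi(\overline H\not\succeq H/2)+2\int\|H^{-1/2}\nabla(\overline V-V)\|^2d\Pi .
\]
\end{lemma}

\begin{proof}
Let $\nu(\theta)=\min_{u\ne0}u^\T\overline Hu/u^\T Hu$. Then $\log\nu$ is $2B$-Lipschitz. Put $\chi=\min\{1,(4\nu-1)_+\}$. Almost everywhere $\|\nabla\chi\|\le4B\,1(\nu<1/2)$, and $\overline H\succeq H/4$ wherever $\chi>0$. Apply (F1) under $\overline\Pi$ to $F=\chi\,(d\Pi/d\overline\Pi)^{1/2}$. This gives
\[
\var_{\overline\Pi}F\le32B^2\,\Pi(\nu<1/2)+2\int\|H^{-1/2}\nabla(\overline V-V)\|^2d\Pi .
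\]
The Hellinger affinity $\rho$ of the two measures is at least $\int F\,d\overline\Pi$. Therefore
\[
\TV^2\le1-\rho^2\le1-\int\chi^2d\Pi+\var_{\overline\Pi}F\le\Pi(\nu<1/2)+\var_{\overline\Pi}F .\qedhere
\]
\end{proof}

Moving $\theta$ by a distance $R$ can multiply a single leverage score by nearly $e^{2BR}$. The next lemma shows that, in total, only half of this exponent is attainable. Its proof uses the Gaussian threshold rounding of \cite{KMS}.

\begin{lemma}\label{lem:lev}
For every design satisfying \eqref{eq:model}, every $\theta$, and every $R\ge0$,
\[
\sum_i\sup_{\|u\|\le R}g_i(\theta+u)\le Cp(1+BR)^3e^{BR}.
\]
\end{lemma}

\begin{proof}
By monotonicity in $R$ we may assume that $\Lambda=BR\ge1$. Fix vectors $u_i$ of norm at most $R$. Appending two coordinates, choose unit vectors $a_i,b_l\in\RR^{p+2}$ with $a_i^\T b_l=\pm u_i^\T x_l/\Lambda$. The sign depends only on $l$ and is chosen so that $\rho_l=a_l^\T b_l\ge0$. Divide the indices into at most $1+\Lambda$ classes, on each of which $\rho\le\rho_l\le\rho+1/\Lambda$ for some $\rho\in[0,1]$.

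Fix a class $J$ and put $\omega_l=w_l(\theta+u_l)$. For $i,l\in J$, with $r=a_i^\T b_l$, the Lipschitz property of $\log\psi''$ gives
\[
w_l(\theta+u_i)\ge\omega_le^{-1-\Lambda|r-\rho|}.
\]
Let $Z$ be standard normal in $\RR^{p+2}$ and put $t=\rho\sqrt\Lambda$. Define the events $D_i=\{a_i^\T Z\ge t\}$ and $F_l=\{b_l^\T Z\ge t\}$. The Gaussian tail bound for $(a_i+b_l)^\T Z$ gives $P(D_i\cap F_l)\le e^{-\Lambda\rho^2/(1+r)}$. Moreover,
\[
|r-\rho|\le1-\rho+\frac{\rho^2}{1+r}.
\]
This is clear if $r\ge\rho$, and it is the arithmetic-geometric mean inequality if $r<\rho$. With the case $r=-1$ following by continuity, we obtain
\begin{equation}\label{eq:minor}
w_l(\theta+u_i)\ge\kappa\,\omega_lP(D_i\cap F_l),\qquad\kappa=e^{-1-\Lambda(1-\rho)} .
\end{equation}

Next we bound $P_i=P(D_i\cap F_i)$ from below. Write $a_i^\T Z$ and $b_i^\T Z$ as $s_+Z_1\pm s_-Z_2$, where $s_\pm^2=(1\pm\rho_i)/2$ and $Z_1,Z_2$ are independent standard normal variables. Both events occur if $Z_1\ge t/s_++1/(1+t)$ and $|Z_2|\le1/(1+t)$. Hence $P_i\ge c(1+t)^{-2}e^{-t^2/(1+\rho)}$. Since $2\rho^2/(1+\rho)\le\rho$,
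\begin{equation}\label{eq:diag}
\kappa P_i^2\ge c(1+\Lambda)^{-2}e^{-\Lambda}.
\end{equation}

Now consider the random matrix $H_Z=\sum_{l\in J}1_{F_l}\omega_lx_lx_l^\T$. Its leverage scores $\tau_l=1_{F_l}\omega_lx_l^\T H_Z^+x_l$, defined with the pseudoinverse, sum to at most $p$. Put $d_i=H(\theta+u_i)^{-1}x_i$ and $q_i=x_i^\T d_i$. By \eqref{eq:minor},
\[
q_i=d_i^\T H(\theta+u_i)d_i\ge\kappa E(1_{D_i}d_i^\T H_Zd_i).
\]
On $F_i$, the Cauchy--Schwarz inequality gives $\omega_iq_i^2\le\tau_i\,d_i^\T H_Zd_i$. Take square roots, integrate over $D_i\cap F_i$, and apply Cauchy--Schwarz again. The result is $\omega_iq_i^2P_i^2\le(E\tau_i)\,q_i/\kappa$. Thus
\[
g_i(\theta+u_i)=\omega_iq_i\le\frac{E\tau_i}{\kappa P_i^2}.
\]
Use \eqref{eq:diag}, then sum over $i\in J$ and over the classes.
\end{proof}

The next lemma bounds the information lost by subsampling the non-events, summed over all the subsets.

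\begin{lemma}\label{lem:iso}
Under Assumptions 1 and 2, for $L>0$ and $K=K(B,L)$,
\[
E\sum_{i\ \mathrm{unsettled}}g_i(\theta)\min\Big\{1,\frac{f(\eta_i)}{2K\bar f_i}\Big\}\le Cp(L+B^2)^4e^{-L}.
\]
\end{lemma}

\begin{proof}
Fix $u\ge0$ and put $z=B+u$. For unsettled $i$ let $D_i(u)=\{\theta:f(\eta_i)>2e^{B^2/2+Bu}\bar f_i\}$. For settled $i$ let $D_i(u)$ be empty. By (F2), under $\Pi_i$ the variable $\log f(\eta_i)$ has the law of $h(\zeta)$ for a nondecreasing $B$-Lipschitz $h$. Hence
\[
\bar f_i\ge e^{h(z)}E\{e^{-B(z-\zeta)};\zeta\le z\}
=e^{h(z)-B^2/2-Bu}\Phi(u)\ge\tfrac12e^{h(z)-B^2/2-Bu}.
\]
It follows that $\Pi_i\{D_i(u)\}\le\bar\Phi(z)$.

For $z'\ge z$ we have $\bar\Phi(z'-u)\ge e^{uz-u^2/2}\bar\Phi(z')$. By (F2), passing from any subset of $D_i(u)$ to its $u$-neighborhood therefore multiplies its $\Pi_i$-measure by at least $e^{Bu+u^2/2}$. Apply this to $D_i(u)\cap\{g_i>y\}$ and integrate over $y>0$:
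\[
\int_{D_i(u)}g_i\,d\Pi_i\le e^{-Bu-u^2/2}\int\sup_{\|v\|\le u}g_i(\theta+v)\,d\Pi_i(\theta).
\]
The function $g_i$ does not depend on the responses, and $\Pi_i$ is the conditional law of $\theta$ given the data that determine $D_i(u)$. Taking expectations thus places all the terms under the same joint law. Lemma \ref{lem:lev} then gives
\begin{equation}\label{eq:tail}
E\sum_ig_i(\theta)1\{\theta\in D_i(u)\}\le Cp(1+Bu)^3e^{-u^2/2}.
\end{equation}

Finally, write $\min(1,X)=\int_0^11(X>y)\,dy$. For $y<e^{-Bu_*}$ use $\sum_ig_i\le p$. For larger $y$ substitute $y=e^{B(u-u_*)}$ and use \eqref{eq:tail}. The expectation in the lemma is at most
\[
pe^{-Bu_*}+Cp\int_0^{u_*}B(1+Bu)^3e^{B(u-u_*)-u^2/2}\,du .
\]
By \eqref{eq:Kfacts}, this is at most $Cp(1+Bu_*)^4e^{-L}$, and $Bu_*\le L+B^2/2$.
\end{proof}

The last lemma charges the sampling probabilities to the information that a subset carries about $\theta$.

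\begin{lemma}\label{lem:info}
Under Assumptions 1 and 2, with the sums restricted to any one subset,
\[
E\sum_{i\ \mathrm{settled}}\min(1,\hat w_iv_i)+E\sum_{i\ \mathrm{unsettled}}\bar f_i\le Cp\lambda^4 .
\]
\end{lemma}

\begin{proof}
Let $P_\eta$ be the law of a response with linear predictor $\eta$. Put $\bar P_i=\int P_{\eta_i}d\Pi_i$ and $I_i=\int\KL(P_{\eta_i},\bar P_i)\,d\Pi_i$. By the chain rule, $\sum_iEI_i$ is the mutual information between $\theta$ and the responses in the subset. Let $\theta'=\theta+\tau Z$, where $Z$ is an independent standard normal vector and $\tau\le1$, and let $\eta_i'$ be its linear predictors. Conditioning on $\theta'$ and using $\psi''(\eta)\le e^\eta$ gives
\[
\sum_iEI_i\le I(\theta;\theta')+\sum_iE\KL(P_{\eta_i},P_{\eta_i'})
\le\frac p2\log(1+\tau^{-2})+\tau^2e^{C\lambda}.
\]
With $\tau=e^{-C\lambda}$ we obtain $\sum_iEI_i\le Cp\lambda$.

It remains to bound each summand in the lemma by $C\lambda^3I_i$. The squared Hellinger distance between $P_\eta$ and $P_{\eta'}$ is $2(1-e^{-J})$, where
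\[
J=\tfrac12\psi(\eta)+\tfrac12\psi(\eta')-\psi\{(\eta+\eta')/2\}.
\]
The quantity $J$ increases as $\eta'$ moves away from $\eta$, so $J\ge c\psi''(\eta)\min\{1,(\eta-\eta')^2\}$. Let $\eta$ and $\eta'$ be independent copies of $\eta_i$ under $\Pi_i$. By (F3), $|\eta'-\eta|\ge\sqrt{v_i}/4$ with probability at least $1/2$ given $\eta$. Relative entropy dominates the squared Hellinger distance, so the triangle inequality gives
\[
I_i\ge c\int\min\{1,\psi''(\eta_i)\min(1,v_i)\}\,d\Pi_i .
\]

If $i$ is settled, then $\Pi_i(|\eta_i-m_i|\le1)\ge1/2$, and hence $I_i\ge c\min(1,\hat w_iv_i)$. If $i$ is unsettled, then $I_i\ge c\lambda^{-2}\int\min\{1,\psi''(\eta_i)\}\,d\Pi_i$. In Poisson regression this integral is at least $\bar f_i$. In logistic regression, $\bar f_i\le1/2$ and (F1) give
\[
\bar f_i/2\le\bar f_i(1-\bar f_i)=\int\psi''(\eta_i)\,d\Pi_i+\var_{\Pi_i}f(\eta_i)
\le(1+B^2)\int\psi''(\eta_i)\,d\Pi_i .
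\]
In both models $\bar f_i\le C\lambda^3I_i$.
\end{proof}

\end{document}
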